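\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathbb{S}}

\begin{document}

\title{\bf Sign Changes and Negative Moment Lyapunov Exponents of Hybrid Stochastic Heat Equations on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For hybrid stochastic heat equations with space-independent coefficients, Bao, Mao and Yuan expressed the $p$th moment Lyapunov exponent through the index of the first nonzero Fourier coefficient of the initial datum. We find what replaces their formula on an interval when some states of the Markov chain have smooth, even, periodic coefficients and a noise containing sufficiently many cosines, the other states being space-independent. For a deterministic continuous datum with $m$ sign changes, and a chain whose initial law has full support, we identify the exponent for every real $p$. If the first Fourier coefficient is nonzero, the exponent is independent of the datum for $p\ge-1$, has corners at $p=-1,\dots,-m$, and determines $m$. If also $m\ge1$, the space-independent formula is stable under small perturbations of this kind exactly when $p\ge-1$. For $p<-1$ it fails by an explicit amount.
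\end{abstract}

\section{Introduction}

Moment Lyapunov exponents of linear stochastic differential equations are a classical subject. Under irreducibility conditions on the angular process, Arnold \cite{a84} and Arnold et al. \cite{aop86} proved that the $p$th moment exponent is independent of the initial value and analytic in $p\in\R$. For what happens without full controllability, see Arnold and Kliemann \cite{ak87} and San Martin \cite{sm20}; the latter characterizes controllability on a semisimple Lie group by the analyticity of the associated spectral radii. Exponents of negative order measure how often a solution is exceptionally small. They appear, e.g., in the work of Prodhomme and Strickler \cite{ps21} on epidemics in a switching environment.

Less is known for stochastic partial differential equations. Kwieci\'nska \cite{k99} and Xie \cite{x08} treated stochastic heat equations by explicit formulae. Hairer and Rosati \cite{hr23} studied the angular process and the sample exponent under nondegenerate space-dependent noise. Markovian switching was added to the heat equation by Bao, Mao and Yuan \cite{bmy12}. For coefficients which do not depend on the space variable, and a deterministic datum $u^0$, they obtained
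\begin{equation}\label{bmy}
\gamma_p(u^0):=\lim_{t\to\infty}\frac1t\log\E\|u(t)\|^p
=-p\lambda_{n_0}+\sup_\mu\Big\{\sum_i\Big(p\alpha_i+\frac{p(p-1)}2|\beta_i|^2\Big)\mu(i)-I(\mu)\Big\}.
\end{equation}
Here $\lambda_n$ are the Dirichlet eigenvalues, $n_0$ is the index of the first nonzero Fourier coefficient of $u^0$, and $I$ is the Donsker--Varadhan rate function of the chain. The formula is stated in \cite[Theorems 5.1 and 5.3]{bmy12} for $p>0$, and the explicit solution gives it for all real $p$.

We ask how much of \eqref{bmy} survives when the coefficients depend on space. We work on $(0,\pi)$ with a continuous datum having $m$ sign changes. The coefficients are smooth, even and periodic, and the initial law of the chain has full support. Every state is assumed to be either \emph{flat}, that is, as in \cite{bmy12}, or \emph{active}, meaning that $1,\cos x,\dots,\cos(2m+2)x$ lie in the span of its noise coefficients. If at least one state is active, then for every $q\in\R$
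\begin{equation}\label{intro}
\gamma_{-q}(u^0)=\max\big\{\Lambda_0(q),\dots,\Lambda_m(q),\ q\lambda_{n_0}+\Theta_0(q)\big\}
\end{equation}
(Theorem \ref{main}). The functions $\Lambda_k$ are growth rates of moments of minors of the solution operator, and they do not depend on $u^0$. The last entry is what remains of \eqref{bmy}; it comes from the paths of the chain which never leave the flat states.

Thus a second index of the datum, its number of sign changes, enters the exponent. When $n_0=1$, the function $p\mapsto\gamma_p(u^0)$ has a corner at each of $-1,\dots,-m$. The effect does not vanish with the size $\varepsilon$ of the spatial dependence. For $n_0=1$, Theorem \ref{pert} gives
\[
\gamma^\varepsilon_p(u^0)=\gamma^0_p(u^0)+\sum_{l=1}^m(2l+1)(-p-l)^++O(\varepsilon),
\]
where $\gamma_p^0$ is given by \eqref{bmy}. For such data with $m\ge1$, the range $p\ge-1$ is therefore exactly the range in which \eqref{bmy} is stable. We are not aware of an earlier result in which a moment exponent detects the number of sign changes.

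The heuristic reason is as follows. To decay like the $(k+1)$st mode up to time $t$, a solution must have its first $k$ components cancelled. This has probability about $\prod_{l\le k}e^{-(\lambda_{k+1}-\lambda_l)t}$, provided that the noise can produce the cancellation at all. It can do so precisely when $k\le m$.

The proof draws on several known ideas. Negative powers of a norm are compared with products of singular values as in Falconer \cite{f88}. The positivity of exterior powers goes back to Gantmacher and Krein \cite{gk02} and Karlin and McGregor \cite{km59}; for its counterpart in Floquet theory see Chow et al. \cite{clm95}. Malliavin calculus was applied to bilinear equations by Ocone \cite{o88}. Sign changes are the known obstruction to multiplicative controllability, see Cannarsa et al. \cite{cfk17}. The main work here lies in two small ball estimates, in which the count of zeros makes finitely many Brownian motions sufficient.

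Section 2 contains the hypotheses and a Feynman--Kac formula. In Section 3 we bound the kernels of the exterior powers and construct the functions $\Lambda_k$. The small ball estimates are proved in Section 4. Section 5 establishes \eqref{intro} and the perturbation formula, and ends with two examples.

\section{Preliminaries}

Put $\mathcal O=(0,\pi)$ and $H=L^2(\mathcal O)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $A=\partial_x^2$ with Dirichlet conditions, so that $-Ae_n=\lambda_ne_n$ with $e_n=\sqrt{2/\pi}\sin nx$ and $\lambda_n=n^2$. Let $r(t)$ be an irreducible Markov chain on $\St=\{1,\dots,N\}$ with generator $\Gamma=(\gamma_{ij})$, such that $\PP(r(0)=i)>0$ for all $i$. Let $B=(B_1,\dots,B_d)$ be a Brownian motion independent of $r$. We study the It\^o equation
\begin{equation}\label{eq}
\begin{cases}
du=[Au+\alpha(r(t),x)u]\,dt+\sum_{j=1}^d\beta_j(r(t),x)u\,dB_j(t),& x\in\mathcal O,\ t>0;\\
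u(t,0)=u(t,\pi)=0,\qquad u(0,\cdot)=u^0.
\end{cases}
\end{equation}
The real functions $\alpha(i,\cdot)$ and $\beta_j(i,\cdot)$ are smooth, even and $2\pi$-periodic.

The datum $u^0\in C[0,\pi]$ is deterministic and nonzero, and $n_0=\min\{n:\langle u^0,e_n\rangle\ne0\}$. We assume that $u^0$ has a finite number $m$ of sign changes. That is, $m$ is the largest integer for which there are $x_0<\dots<x_m$ in $\mathcal O$ with $u^0(x_{l-1})u^0(x_l)<0$ for $1\le l\le m$. Our hypothesis is:

\begin{enumerate}
\item[(H)] $\St=\St_0\cup\St_1$ with $\St_1\neq\emptyset$. For $i\in\St_0$ (flat states), $\alpha(i,x)=\alpha_i$ and $\beta(i,x)=\beta_i\in\R^d$ do not depend on $x$. For $i\in\St_1$ (active states), the linear span of $\beta_1(i,\cdot),\dots,\beta_d(i,\cdot)$ contains $\cos lx$ for $0\le l\le 2m+2$.
\end{enumerate}

An equation satisfying (H) for one value of $m$ satisfies it for all smaller values. We write $\PP_r,\E_r$ for conditioning on the whole path of the chain, and $\E_i$ for conditioning on $r(0)=i$. Positive constants $c,C$ may change from line to line. They may depend on the equation, on $u^0$ and on the order of the moment considered, but not on time or on the path of $r$.

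Set $\tilde\alpha=\alpha-\frac12|\beta|^2$ and $V(t,x)=\int_0^t\beta(r(s),x)\cdot dB(s)$. The substitution $u=e^Vv$ turns \eqref{eq} into the pathwise Dirichlet problem
\begin{equation}\label{gauge}
v_t=v_{xx}+2V_xv_x+(V_{xx}+V_x^2+\tilde\alpha(r(t),x))v.
\end{equation}
Hence \eqref{eq} has solution operators $\Phi(s,t):u(s)\mapsto u(t)$ on $H$, which are compact for $s<t$. Under $\PP_r$, the operator $\Phi(s,t)$ is a function of the increments of $B$ on $[s,t]$. The mild formulation, the Burkholder--Davis--Gundy (BDG) inequality \cite{dz92} and Gronwall's lemma give
\begin{equation}\label{mom}
\E_r\|\Phi(s,t)f\|^\theta\le C\|f\|^\theta,\qquad 0\le t-s\le2,\quad\theta\ge2.
\end{equation}

Let $D_k=\{0<x_1<\dots<x_k<\pi\}$. We identify $\wedge^kH$ isometrically with $L^2(D_k)$ by $f_1\wedge\dots\wedge f_k=\det(f_a(x_b))$. The normalized Dirichlet ground state of the simplex $D_k$ is
\begin{equation}\label{psi}
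\Psi_k=\pm e_1\wedge\dots\wedge e_k=c_k\prod_a\sin x_a\prod_{a<b}(\cos x_a-\cos x_b)>0.
\end{equation}
Let $X=(X^1,\dots,X^k)$ be the Doob transform by $\Psi_k$ of the diffusion generated by the Dirichlet Laplacian of $D_k$. We start it from its reversible law $\Psi_k^2dx$ and write $\mathbf E$ for the expectation over $X$ alone. For bounded $f,g$,
\begin{equation}\label{fk}
\langle\wedge^k\Phi(s,t)(f\Psi_k),g\Psi_k\rangle
=e^{-(\lambda_1+\dots+\lambda_k)(t-s)}\,\mathbf E\big[f(X_s)g(X_t)e^{\mathcal H}\big],
\end{equation}
where
\[
\mathcal H=\sum_{a=1}^k\Big(\int_s^t\tilde\alpha(r(\sigma),X^a_\sigma)d\sigma+\int_s^t\beta(r(\sigma),X^a_\sigma)\cdot dB(\sigma)\Big).
\]
Given $r$ and $X$, the variable $\mathcal H$ is Gaussian with mean and variance $O(t-s)$.

To verify \eqref{fk}, first replace $B$ by a piecewise linear interpolation. A determinant of $k$ solutions then solves a heat equation with bounded potential in $D_k$ and vanishes on $\partial D_k$, so \eqref{fk} is the usual Feynman--Kac formula. As the mesh tends to zero, the left side converges by \eqref{gauge}. The right side converges because the Gaussian exponents converge in $L^2$ and have bounded exponential moments. Since $X$ is reversible, \eqref{fk} also shows that $\Phi(s,t)^*$ is the solution operator driven by the time reversals of $r$ and $B$.

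Define the principal minors $M_0=1$ and
\[
M_k(s,t)=\langle\wedge^k\Phi(s,t)\Psi_k,\Psi_k\rangle=\det\big(\langle\Phi(s,t)e_a,e_b\rangle\big)_{a,b\le k}.
\]
By \eqref{fk} they are positive, and Jensen's inequality gives
\begin{equation}\label{minor}
\E_rM_k(s,t)^\theta\le e^{C(t-s)}\qquad\text{for every }\theta\in\R,
\end{equation}
with $C$ locally bounded in $\theta$. (The range $0<\theta<1$ follows from $\theta=1$.)

\begin{definition}
For $p\in\R$, the $p$th moment Lyapunov exponent of Eq. \eqref{eq} is
\[
\gamma_p(u^0)=\limsup_{t\to\infty}\frac1t\log\E\|u(t)\|^p.
\]
\end{definition}

As negative orders are our main concern, we usually write $p=-q$.

\section{Exterior Powers of the Solution Operator}

We begin with a two-sided kernel bound whose random constant has all moments.

\begin{lemma}\label{harnack}
For $s<t$ there is a finite random variable $R(s,t)\ge0$, a function of $\Phi(s,t)$, such that for $1\le k\le m+1$ the operator $\wedge^k\Phi(s,t)$ has a continuous kernel $K_k$ with
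\begin{equation}\label{har}
e^{-R(s,t)}\Psi_k(x)\Psi_k(x')\le K_k(x,x')\le e^{R(s,t)}\Psi_k(x)\Psi_k(x'),\qquad x,x'\in D_k.
\end{equation}
For every $\theta>0$ we have $\E_re^{\theta R(s,t)}\le C$, uniformly for $t-s$ in a compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
The space $H^\sigma=\mathcal D((-A)^{\sigma/2})$ consists of the odd $2\pi$-periodic functions of Sobolev class $\sigma$. The coefficients of \eqref{eq} therefore act boundedly on it, and \eqref{mom} holds in $H^\sigma$. Since $\|e^{tA}\|_{H^\sigma\to H^{\sigma+1/2}}\le Ct^{-1/4}$, the mild formulation and the BDG inequality give, for bounded $t-s$,
\[
\E_r\|\Phi(s,t)f\|^\theta_{H^{\sigma+1/2}}\le C(t-s)^{-\theta/4}\|f\|_{H^\sigma}^\theta.
\]
Iterate this over $2n$ equal subintervals, and do the same for the adjoint. For all $n$ and $\theta\ge2$ we obtain
\[
\E_r|\langle\Phi(s,t)e_a,e_b\rangle|^\theta\le C\max(a,b)^{-n\theta}.
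\]
Now $\sin ax=\sin x\,U_{a-1}(\cos x)$, and each derivative of the Chebyshev polynomial $U_{a-1}$ is bounded on $[-1,1]$ by a polynomial in $a$. Consequently
\[
K_1(x,x')=\sin x\sin x'\,G(\cos x,\cos x'),
\]
where every $C^n$ norm of $G$ has bounded moments of all orders.

We have $K_k=\det(K_1(x_a,x_b'))$. By \eqref{psi}, the ratio $\rho=K_k/(\Psi_k\otimes\Psi_k)$ is a constant multiple of a determinant of divided differences of $G$. Hence $L:=\sup|\rho|+\mathrm{Lip}(\rho)$ has bounded moments of all orders. This gives the upper bound.

For the lower bound we use intrinsic ultracontractivity \cite{ds84}: on a bounded Lipschitz domain, the Dirichlet heat kernel is at least a positive constant times the product of the ground states, locally uniformly in $t>0$. Take bounded $f,g\ge0$ with $\mathbf Ef(X_s)=\mathbf Eg(X_t)=1$. Then $\mathbf E[f(X_s)g(X_t)]\ge c$, and the left side of \eqref{fk} is an average of $\rho$. By Jensen's inequality, its moment of order $-\theta$ is bounded uniformly in $f,g$. Let $f$ and $g$ concentrate at points. Fatou's lemma gives $\rho\ge0$ and $\E_r\rho(x,x')^{-\theta}\le C$ for all $x,x'$.

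Finally, take an $\epsilon^2$-net of $D_k^2$ with at most $C\epsilon^{-4k}$ points. If $L\le1/\epsilon$ and $\inf\rho<\epsilon$, then $\rho\le2\epsilon$ at a point of the net. Therefore
\[
\PP_r(\inf\rho<\epsilon)\le C\epsilon^\theta+C\epsilon^{\theta-4k}
\]
for every $\theta$, and we may take $R(s,t)=\max_{k\le m+1}\sup|\log\rho|$.
\end{proof}

Call a $k$-dimensional subspace $F\subset H$ \emph{positive} if it has an orthonormal basis whose exterior product $\omega_F$ is nonnegative on $D_k$. In that case put
\[
\kappa(F)=\langle\omega_F,\Psi_k\rangle\in(0,1].
\]
The datum $u^0$ belongs to a positive subspace $F_0$ of dimension $m+1$. Indeed, divide $\mathcal O$ into $m+1$ consecutive intervals, on each of which $u^0$ is not identically zero and does not change sign. The restrictions of $|u^0|$ to these intervals span such a space.

\begin{lemma}\label{cons}
Let $F$ be positive of dimension $k\le m+1$. Let $S$ be $\Phi(s,t)$ or its adjoint, and $R=R(s,t)$.
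\begin{enumerate}
\item[(1)] $\|\wedge^kS\|\le e^R$, the space $SF$ is positive of dimension $k$, and $e^{-2R}\Psi_k\le\omega_{SF}\le e^{2R}\Psi_k$. In particular $\kappa(SF)\ge e^{-2R}$, and every nonzero element of $SF$ is continuous with at most $k-1$ zeros in $\mathcal O$.
\item[(2)] For a unit vector $f\in F$,
\[
\|Sf\|\ge\|\wedge^kS\,\omega_F\|\big/\|\wedge^{k-1}S\|\ge e^{-2R}\kappa(F).
\]
\item[(3)] Let $t-s\ge2$ and $R'=R(s,s+1)+R(t-1,t)$. The kernel of $\wedge^kS$ is within a factor $e^{R'}$ of $M_k(s+1,t-1)\Psi_k\otimes\Psi_k$. In particular, $M_k(s,t)$ and $\|\wedge^kS\|$ are within a factor $e^{R'}$ of $M_k(s+1,t-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{har}, $\|\wedge^kS\|\le e^R$, and $\wedge^kS\,\omega_F$ is within a factor $e^R$ of $\kappa(F)\Psi_k$. If a nonzero element of $SF$ vanished at $k$ points, then $\omega_{SF}$ would vanish at a point of $D_k$. This proves (1). For (2), complete $f$ to an orthonormal basis of $F$, which gives $\|\wedge^kS\,\omega_F\|\le\|Sf\|\,\|\wedge^{k-1}S\|$. For (3), apply \eqref{har} on the first and last unit intervals, and note that the middle factor preserves positivity.
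\end{proof}

For $0\le k\le m$ and $q\in\R$, put
\[
Y_k(s,t)=M_k(s,t)^{q-k-1}M_{k+1}(s,t)^{k-q}.
\]
If $M_l$ is replaced by the product $s_1\cdots s_l$ of the first $l$ singular values, this becomes $(s_1\cdots s_ks_{k+1}^{q-k})^{-1}$. For $k\le q\le k+1$ that is the reciprocal of the singular value function of \cite{f88}.

\begin{theorem}\label{press}
There are convex functions $\Lambda_0,\dots,\Lambda_m:\R\to\R$ with the following properties.
\begin{enumerate}
\item[(1)] For all $i\in\St$ and $t\ge0$,
\[
ce^{\Lambda_k(q)t}\le\E_iY_k(0,t)\le Ce^{\Lambda_k(q)t}.
\]
\item[(2)] Let $1\le k\le m$. Then $\Lambda_k(q)\le\Lambda_{k-1}(q)$ for $q\le k$, with equality at $q=k$. For every $\bar q>k$ there is $c>0$ such that
\begin{equation}\label{gap}
\Lambda_k(q)\ge\Lambda_{k-1}(q)+c(q-k),\qquad k\le q\le\bar q.
\end{equation}
In particular $\max_{0\le k\le m}\Lambda_k(q)=\Lambda_{k(q)}(q)$, where $k(q)=\min\{m,\lfloor q^+\rfloor\}$.
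\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $y_i(t)=\E_iY_k(0,t)$ and $y=\max_iy_i$. By \eqref{minor} and the inequality $\E Y\ge1/\E Y^{-1}$, each $\log y_i$ is locally bounded. By \eqref{har}, $Y_k(0,t+1+s)$ is within a factor $e^{CR(t,t+1)}$ of $Y_k(0,t)Y_k(t+1,t+1+s)$. These two factors and $R(t,t+1)$ are independent under $\PP_r$. Since all entries of $e^\Gamma$ are positive,
\[
y_i(t+1+s)\asymp\E_i\big[Y_k(0,t)\,y_{r(t+1)}(s)\big]\asymp y_i(t)y(s),\qquad s,t\ge0.
\]
Thus $t\mapsto\log y(t-1)$ is additive on $[1,\infty)$ up to a bounded error. It therefore equals $\Lambda_k(q)t+O(1)$ for a real number $\Lambda_k(q)$. The case $t=0$ gives $y_i(1+s)\asymp y(s)$, and (1) follows. Convexity in $q$ follows from H\"older's inequality.

(2) We work on $[0,n]$ with $n$ an integer, and write $R_j=R(j,j+1)$. Then
\[
Y_{k-1}=Y_k\Delta^{q-k},\qquad\Delta:=M_{k-1}M_{k+1}/M_k^2.
\]
Let $h(x)=2\sum_a\cos x_a$. From $2\cos x\,e_l=e_{l+1}+e_{l-1}$, with $e_0=0$, we get
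\[
h\cdot(e_1\wedge\dots\wedge e_k)=e_1\wedge\dots\wedge e_{k-1}\wedge e_{k+1}.
\]
With $T=\wedge^k\Phi(0,n)$, Sylvester's determinant identity now reads
\[
M_{k-1}M_{k+1}=\langle T\Psi_k,\Psi_k\rangle\langle T(h\Psi_k),h\Psi_k\rangle-\langle T(h\Psi_k),\Psi_k\rangle\langle T\Psi_k,h\Psi_k\rangle.
\]
Let $K^{(j)}$ be the kernel of $\wedge^k\Phi(j,j+1)$. The identity says that $\Delta$ is the covariance of $h(x^0)$ and $h(x^n)$ under the probability density on $D_k^{n+1}$ proportional to
\[
\Psi_k(x^0)\prod_{j<n}K^{(j)}(x^j,x^{j+1})\,\Psi_k(x^n).
\]
This is the law of a Markov chain. By \eqref{har}, its $j$th transition density dominates $e^{-2R_j}$ times a probability density which does not depend on the starting point. Doeblin's coupling gives
\[
0<\Delta\le C\prod_{j<n}(1-e^{-2R_j})\le C\exp\Big\{-\sum_{j<n}e^{-2R_j}\Big\}.
\]
The assertions for $q\le k$ follow at once.

Let $k\le q\le\bar q$ and $L>0$. On the event $\{\sum_{j<n}R_j\le Ln\}$, convexity gives $\Delta\le C\exp(-e^{-2L}n)$. The complementary event has probability at most $(Ce^{-L})^n$. By \eqref{minor} and the Cauchy--Schwarz inequality, it contributes at most $e^{(C-L/2)n}$ to $\E Y_{k-1}$. Hence
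\[
\Lambda_{k-1}(q)\le\max\{\Lambda_k(q)-e^{-2L}(q-k),\ C-L/2\}.
\]
For large $L$ the first entry is the larger one throughout $[k,\bar q]$. This proves \eqref{gap}.
\end{proof}

\section{Small Ball Probabilities}

We estimate from both sides the probability that $k$ linear functionals of the solution are small. For the upper estimate we need a standard result of Malliavin calculus.

\begin{lemma}\label{mall}\cite[Section 2.1.4]{n06}
For each $k$ there are a constant $C$ and an integer $n$ with the following property. Let $\xi\in(\mathbb D^\infty)^k$ have Malliavin matrix $\Sigma$, and suppose that $(\det\Sigma)^{-1}$ has moments of all orders. Then $\xi$ has a density bounded by
\[
C\big(1+\|(\det\Sigma)^{-1}\|_{L^n}\big)^n\big(1+\|\xi\|_{\mathbb D^{n,n}}\big)^n.
\]
\end{lemma}

\begin{theorem}\label{upper}
Assume (H). Let $F$ and $W$ be positive subspaces of dimensions $m+1$ and $k$, where $1\le k\le m$, and let $f\in F$ be a unit vector. Suppose that the path $r$ spends time $\tau>0$ in $\St_1$ during $[a,a+1]$. Then, under $\PP_r$, the orthogonal projection of $\Phi(a,a+2)f$ onto $W$ has a density bounded by
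\[
C\big(\tau\,\kappa(F)\,\kappa(W)\big)^{-C},
\]
where $C$ does not depend on $F,W,f,a$ or $r$.
\end{theorem}

\begin{proof}
We may take $a=0$. Let $v_1,\dots,v_k$ be an orthonormal basis of $W$, and set $u_s=\Phi(0,s)f$ and $\xi_b=\langle u_2,v_b\rangle$. As the equation is linear,
\[
D^j_s\xi_b=\langle\Phi(s,2)\beta_j(r(s),\cdot)\Phi(0,s)f,v_b\rangle.
\]
Higher derivatives are obtained by inserting further factors $\beta_j$ at the corresponding times. By \eqref{mom} and independence, every Sobolev norm of $\xi$ is bounded by a constant.

Let $\mathcal I=\{s\in(0,1):r(s)\in\St_1\}$. The least eigenvalue of $\Sigma$ is at least $\int_{\mathcal I}\mu(s)ds$, where
\[
\mu(s)=\min_{v\in W,\ \|v\|=1}\ \sum_{j=1}^d\langle\beta_j(r(s),\cdot)u_s,\Phi(s,2)^*v\rangle^2.
\]
Fix $s\in\mathcal I$. We claim that almost surely
\begin{equation}\label{claim}
\mu(s)\ge Q^{-C},\qquad Q:=\frac{2e^{R(0,2)+R(s,2)}(1+\|u_s\|)}{\kappa(F)\kappa(W)}\ge2.
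\end{equation}

Let $w=\Phi(s,2)^*v$, with $v$ a unit vector of $W$. Lemma \ref{cons}(2) gives $\|w\|\ge Q^{-2}$ and $\|u_2\|\ge e^{-2R(0,2)}\kappa(F)$. By \eqref{har}, $\|u_2\|\le e^{R(s,2)}\|u_s\|_{L^1}$. Hence
\begin{equation}\label{l1}
\|u_s\|_{L^1}\ge Q^{-2},\qquad\|u_s\|\le Q.
\end{equation}
By Lemma \ref{cons}(1), $u_s$ has at most $m$ zeros and $w$ has at most $k-1$. Define
\[
T(x)=\pm\prod_z(\cos x-\cos z),
\]
where $z$ runs over the points at which $u_sw$ changes sign, and the sign is chosen so that $Tu_sw\ge0$. This is a cosine polynomial of degree at most $2m-1$ with bounded coefficients. By (H) it is a linear combination of the $\beta_j(r(s),\cdot)$ with bounded coefficients. So \eqref{claim} will follow once we show that $\int|Tu_sw|\,dx\ge Q^{-C}$.

The set $\{|T|\le\epsilon\}$ has measure at most $C\epsilon^c$. Suppose that $\{|w|\le\epsilon\}$ has measure $\ell>0$. It then contains points $x_1<\dots<x_k$ whose distances from one another and from $0$ and $\pi$ are at least $\ell/(2k+2)$. Let $\omega=\omega_{\Phi(s,2)^*W}$, extended antisymmetrically. By Cramer's rule,
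\[
w(x)=\sum_{b=1}^kw(x_b)\frac{\omega(x_1,\dots,x_{b-1},x,x_{b+1},\dots,x_k)}{\omega(x_1,\dots,x_k)}.
\]
Lemma \ref{cons}(1) and \eqref{psi} now give $Q^{-2}\le\|w\|\le CQ^4\epsilon\,\ell^{-C}$, that is, $\ell\le C(Q^6\epsilon)^c$.

Take $\epsilon=Q^{-C'}$ with $C'$ a large constant. The set $\mathcal N=\{|T|\le\epsilon\}\cup\{|w|\le\epsilon\}$ then has measure at most $Q^{-6}/4$. By \eqref{l1},
\[
\int|Tu_sw|\,dx\ge\epsilon^2\big(\|u_s\|_{L^1}-\|u_s\|\,|\mathcal N|^{1/2}\big)\ge\tfrac12\epsilon^2Q^{-2}.
\]
This proves \eqref{claim}.

By Jensen's inequality, Lemma \ref{harnack} and \eqref{mom}, for every $\theta>0$,
\[
\E_r\Big(\int_{\mathcal I}\mu(s)ds\Big)^{-\theta}\le\tau^{-\theta}\sup_{s\in\mathcal I}\E_r\mu(s)^{-\theta}\le C\big(\tau\kappa(F)\kappa(W)\big)^{-C}.
\]
Lemma \ref{mall} completes the proof.
\end{proof}

The next theorem shows that $m$ sign changes allow the noise to cancel up to $m$ functionals.

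\begin{theorem}\label{lower}
Assume (H). Let $1\le k\le m$ and $\kappa_0>0$, and suppose that $r\equiv i\in\St_1$ on $[0,1]$. There are $\varrho,c,C>0$ such that
\begin{equation}\label{low}
\PP_r\Big(\big(\langle u(1),v_a\rangle\big)_{a\le k}\in E,\ \|u(1)\|\le C\Big)\ge c|E|
\end{equation}
for all Borel sets $E\subset[-\varrho,\varrho]^k$ and all orthonormal $v_1,\dots,v_k$ spanning a positive subspace $W$ with $\kappa(W)\ge\kappa_0$.
\end{theorem}

\begin{proof}
Changing the sign of $v_1$ only reflects $E$. It is therefore enough to treat the set $\mathcal K$ of all $k$-tuples $\mathbf v$ in the unit ball of $H$ for which
\[
v_1\wedge\dots\wedge v_k\ge0,\qquad\langle v_1\wedge\dots\wedge v_k,\Psi_k\rangle\ge\kappa_0.
\]
The exterior product is weakly continuous on bounded sets, since its inner product with $f_1\wedge\dots\wedge f_k$ is $\det\langle v_a,f_b\rangle$. So $\mathcal K$ is weakly compact, and it suffices to prove \eqref{low} uniformly on a weak neighbourhood of a fixed $\mathbf v\in\mathcal K$.

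\emph{Step 1: a multiplier which cancels the functionals.} Put $w_a=e^{A+\tilde\alpha(i,\cdot)}v_a$ and $\mathbf w=(w_1,\dots,w_k)$. Apply Lemma \ref{harnack} to the equation with potential $\tilde\alpha(i,\cdot)$ and no noise. It shows that $\mathbf w$ is continuous and that $\det(w_a(x_b))>0$ on $D_k$.

Since $k\le m$, there are $x_0<\dots<x_k$ in $\mathcal O$ at which $u^0$ takes nonzero values of alternating signs. Any $k$ of the vectors $\mathbf w(x_l)\in\R^k$ are linearly independent, and
\begin{equation}\label{rel}
\sum_{l=0}^k(-1)^ld_l\,\mathbf w(x_l)=0,\qquad d_l=\det(\mathbf w(x_b))_{b\ne l}>0.
\end{equation}
Let $T_0(x)=\prod_{l=0}^k(\cos x-\cos x_l)^2$. Let $T_1,\dots,T_k$ be the cosine polynomials of degree $k$ with $T_a(x_l)=\delta_{al}$ for $0\le l\le k$. For $z\in\R^k$ define
\[
G_n(z)=\int_0^\pi\exp\Big\{-nT_0(x)+\sum_{a=1}^kz_aT_a(x)\Big\}u^0(x)\mathbf w(x)\,dx.
\]
By Laplace's method, locally uniformly in $z$,
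\[
\sqrt n\,G_n(z)\to c_0u^0(x_0)\mathbf w(x_0)+\sum_{l=1}^kc_le^{z_l}u^0(x_l)\mathbf w(x_l),\qquad c_l=\sqrt{2\pi/T_0''(x_l)}.
\]
The limit is a diffeomorphism of $\R^k$ onto an open set, and this set contains $0$ by \eqref{rel}. We can thus fix $n$ and a closed ball $\mathcal B\subset\R^k$ such that $G:=G_n$ has no zero on $\partial\mathcal B$ and has nonzero Brouwer degree on $\mathcal B$ at $0$. As $T_0$ has degree $2k+2\le2m+2$, hypothesis (H) provides an affine injection $\zeta:\R^k\to\R^d$ with
\[
\zeta(z)\cdot\beta(i,\cdot)=-nT_0+\sum_az_aT_a.
\]

\emph{Step 2: realization by the noise.} For a bounded measurable path $b:[0,1]\to\R^d$, solve \eqref{gauge} with $V(t,x)=b(t)\cdot\beta(i,x)$ and $v(0)=u^0$, and put $U(b)=e^{V(1)}v(1)$. Then $u(1)=U(B)$. On any set of uniformly bounded paths, the energy estimate for \eqref{gauge} gives
\begin{equation}\label{lip}
\|U(b)\|\le C,\qquad\|U(b)-U(b')\|\le C\big(|b(1)-b'(1)|+\|b-b'\|_{L^2(0,1)}\big).
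\end{equation}
Indeed, the difference of two solutions solves an equation of the same type with a forcing term of $H^{-1}$ norm at most $C|b(t)-b'(t)|$.

For the constant path $b\equiv\zeta(z)$, the value $U(b)$ is
\[
U_z:=e^{A+\tilde\alpha(i,\cdot)}\big(e^{\zeta(z)\cdot\beta(i,\cdot)}u^0\big).
\]
Hence $(\langle U_z,v_a\rangle)_a=G(z)$. Note that $\{U_z:z\in\mathcal B\}$ is compact in $H$.

Let $0<h<1$ and $\chi(t)=\min(t/h,1)$. Write
\[
B=\chi B(h)+B^\circ,\qquad B(h)=\zeta(Z)+\zeta',
\]
where $\zeta'$ is orthogonal to the direction of the plane $\zeta(\R^k)$. The Gaussian variables $Z,\zeta',B^\circ$ are independent, and $Z$ is nondegenerate. For every $\eta>0$, the event $\Omega_\eta=\{|\zeta'|+\sup_{[0,1]}|B^\circ|\le\eta\}$ has positive probability. For $\mathbf v'\in\mathcal K$ consider
\[
G'(z)=\Big(\big\langle U\big(\chi(\zeta(z)+\zeta')+B^\circ\big),v_a'\big\rangle\Big)_{a\le k}.
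\]
By \eqref{lip} and the compactness just noted, we can fix $h$, $\eta$ and a weak neighbourhood of $\mathbf v$ so that, on $\Omega_\eta$ and for $\mathbf v'$ in this neighbourhood,
\[
\sup_{\mathcal B}|G'-G|\le\tfrac13\min_{\partial\mathcal B}|G|.
\]
By the homotopy invariance of the degree, $G'(\mathcal B)$ contains a fixed cube $[-\varrho,\varrho]^k$. By \eqref{lip}, $G'$ has a bounded Lipschitz constant on $\mathcal B$. Hence $|\{z\in\mathcal B:G'(z)\in E\}|\ge c|E|$ for all $E$ in that cube. The density of $Z$ is bounded below on $\mathcal B$, and $\|u(1)\|\le C$ on $\Omega_\eta\cap\{Z\in\mathcal B\}$. This proves \eqref{low}.
\end{proof}

\section{Moment Lyapunov Exponents of All Real Orders}

For $i\in\St_0$ put
\begin{equation}\label{g}
g(i)=-q\alpha_i+\frac{q(q+1)}2|\beta_i|^2.
\end{equation}
Let $\Theta_0(q)$ be the largest real eigenvalue of the matrix $\Gamma_0=(\gamma_{ij}+g(i)\delta_{ij})_{i,j\in\St_0}$. If $\St_0$ is empty, set $\Theta_0=-\infty$.

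\begin{theorem}\label{main}
Assume (H) and the standing assumptions of Section 2, so that $u^0$ has $m$ sign changes.
\begin{enumerate}
\item[(1)] For every $q\in\R$, with $k(q)=\min\{m,\lfloor q^+\rfloor\}$,
\begin{equation}\label{formula}
\lim_{t\to\infty}\frac1t\log\E\|u(t)\|^{-q}=\max\big\{\Lambda_{k(q)}(q),\ q\lambda_{n_0}+\Theta_0(q)\big\}.
\end{equation}
\item[(2)] If $n_0=1$ or $\St_0=\emptyset$, then $\gamma_{-q}(u^0)=\Lambda_{k(q)}(q)$. In particular, $\gamma_p(u^0)=\Lambda_0(-p)$ for $p\ge-1$, and $p\mapsto\gamma_p(u^0)$ is not differentiable at $p=-1,\dots,-m$.
\item[(3)] Let $\bar u^0$ be another datum, with $\bar m<m$ sign changes, and let both data satisfy the condition in (2). Then $\gamma_p(\bar u^0)=\gamma_p(u^0)$ for $p\ge-\bar m-1$, and $\gamma_p(\bar u^0)<\gamma_p(u^0)$ for $p<-\bar m-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The scalar factor produced by the flat states is
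\[
\mathcal E(t)=\exp\Big\{\int_0^t1_{\St_0}(r(s))\big[\tilde\alpha(r(s))ds+\beta(r(s))\cdot dB(s)\big]\Big\}.
\]
It satisfies $\E_r\mathcal E(t)^{-q}=\exp\int_0^t(g1_{\St_0})(r(s))ds$.

\emph{Step 1: the flat paths.} Suppose that $\St_0\ne\emptyset$. On the event $\Omega^0_t$ that $r$ stays in $\St_0$ up to time $t$, we have $\Phi(0,t)=\mathcal E(t)e^{tA}$. Let $\nu$ be the law of $r(0)$ restricted to $\St_0$. Its entries are positive and those of $e^{t\Gamma_0}$ are nonnegative, so
\[
\E[\mathcal E(t)^{-q};\Omega_t^0]=\nu e^{t\Gamma_0}\mathbf 1\ge c\|e^{t\Gamma_0}\|\ge ce^{\Theta_0(q)t}.
\]
Since $\|e^{tA}u^0\|\asymp e^{-\lambda_{n_0}t}$, the lower limit in \eqref{formula} is at least $q\lambda_{n_0}+\Theta_0(q)$. The same computation for $Y_0=M_1^{-q}$ gives
\begin{equation}\label{dom}
\Lambda_0(q)\ge q\lambda_1+\Theta_0(q).
\end{equation}

\emph{Step 2: the lower bound $\Lambda_{k(q)}(q)$, and the case $q\le0$.} With $R'=R(0,1)+R(t-1,t)$, Lemma \ref{cons}(2) and (3) give, for $t\ge2$,
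\begin{equation}\label{crude}
ce^{-2R'}\frac{M_{m+1}(1,t-1)}{M_m(1,t-1)}\le\|u(t)\|\le Ce^{R'}M_1(1,t-1).
\end{equation}
Under $\PP_r$, the variable $R'$ is independent of these minors. By Theorem \ref{press}(1), the second inequality gives the lower bound $\Lambda_0(q)$ for $q\ge0$ and the upper bound $\Lambda_0(q)$ for $q\le0$. If $m=0$, the first inequality gives the lower bound $\Lambda_0(q)$ for $q<0$.

Now let $1\le k\le m$ and $t\ge3$. Let $S=\Phi(1,t)$ have singular values $s_1\ge s_2\ge\cdots$ and right singular vectors $v_1,v_2,\dots$. Fix $i\in\St_1$, and choose $R_0$ so that $\PP_r(R(s,s+1)\le R_0)\ge\frac12$ for all $s$ and $r$. Put
\[
\Omega^1_t=\{r\equiv i\text{ on }[0,1],\ R(1,2)\le R_0,\ R(t-1,t)\le R_0\}.
\]
The operator $\wedge^k(S^*S)$ has a strictly positive kernel, and $v_1\wedge\dots\wedge v_k$ is an eigenvector for its largest eigenvalue. By the Perron--Frobenius theorem, $W=\mathrm{span}(v_1,\dots,v_k)$ is positive. Moreover $W=S^*SW$ is the image of a positive subspace under $\Phi(1,2)^*$. Hence $\kappa(W)\ge e^{-2R_0}$ on $\Omega^1_t$.

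Condition on $r$ and on the increments of $B$ after time $1$. On $\Omega_t^1$, apply Theorem \ref{lower} to
\[
E=\prod_{a=1}^k\big[-\varrho s_{k+1}/s_a,\ \varrho s_{k+1}/s_a\big].
\]
On the event in \eqref{low} we have $\|u(t)\|=\|Su(1)\|\le Cs_{k+1}$. For $q>0$, the conditional expectation of $\|u(t)\|^{-q}$ is therefore at least
\[
c\,s_{k+1}^{-q}\prod_{a=1}^k\frac{s_{k+1}}{s_a}
=c\,\|\wedge^kS\|^{q-k-1}\|\wedge^{k+1}S\|^{k-q}\ge c'Y_k(2,t-1),
\]
where we used Lemma \ref{cons}(3). By independence under $\PP_r$ and Theorem \ref{press}(1),
\[
\E\|u(t)\|^{-q}\ge c\,\E[Y_k(2,t-1);\Omega_t^1]\ge ce^{\Lambda_k(q)t}.
\]
For $q<0$ and $m\ge1$, take instead $k=1$ and $E=[\varrho/2,\varrho]$. Then $\|u(t)\|\ge\varrho s_1/2$ with conditional probability at least $c$, and the same argument gives the lower bound $\Lambda_0(q)$.

The lower bound in \eqref{formula} is now proved for all $q$, and the upper bound for $q\le0$.

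\emph{Step 3: the first period of activity.} It remains to prove the upper bound for $q>0$. The upper limit in \eqref{formula} is convex in $q$ and the right side is continuous, so we may assume that $q$ is not an integer. Write $k=k(q)$ and fix $\delta>0$. From here on $t$ is large depending on $\delta$, and the constants in factors $e^{C\delta t}$ do not depend on $\delta$.

Let $\tau_j$ be the time which $r$ spends in $\St_1$ during $[j,j+1]$, and let $n=\lfloor t\rfloor-4$. Let $J$ be the first $j\in\{0,\dots,n-1\}$ with $\tau_j\ge e^{-\delta t}$, and put $J=n$ if there is none. Thus $J$ is a function of $r$.

The process $\tilde u=u/\mathcal E$ solves \eqref{eq} with $\alpha$ and $\beta$ multiplied by $1_{\St_1}(r(t))$. It does not vanish, by Lemma \ref{cons}(2). Put
\[
\eta_j=\|\tilde u(j+1)-e^A\tilde u(j)\|\big/\|\tilde u(j)\|.
\]
The mild formulation, the BDG inequality and \eqref{mom} give $\E_r\eta_j^\theta\le C\tau_j^{\theta/2}$ for $\theta\ge2$.

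Let $a_j$ and $b_j$ be the norms of the projections of $\tilde u(j)$ onto $\mathrm{span}(e_1,\dots,e_{n_0})$ and onto its orthogonal complement. Then $a_0>0$ and
\[
a_{j+1}\ge e^{-\lambda_{n_0}}a_j-\eta_j(a_j+b_j),\qquad b_{j+1}\le e^{-\lambda_{n_0+1}}b_j+\eta_j(a_j+b_j).
\]
Put $L=1+b_0/a_0$. There is $\eta=\eta(\delta)>0$ such that $\eta_j\le\eta$ and $b_j\le La_j$ together imply $b_{j+1}\le La_{j+1}$ and $a_{j+1}\ge e^{-\lambda_{n_0}-\delta}a_j$.

Let $\mathcal G_1$ be the event that $\eta_j\le\eta$ for all $j<J$ and that $R(J-1,J)$ (when $J\ge1$), $R(J+2,J+3)$ and $R(t-1,t)$ are at most $\delta t$. Let $\mathcal G_2=\{R(J,J+2)\le\delta t\}$. By induction, on $\mathcal G_1$,
\begin{equation}\label{quiet}
\|u(J)\|\ge a_0\,\mathcal E(J)e^{-(\lambda_{n_0}+\delta)J}.
\end{equation}
The complement of $\mathcal G_1\cap\mathcal G_2$ has probability at most $C_{\theta,\delta}\,te^{-\theta\delta t/2}$ for every $\theta\ge2$. Also $\E\|u(t)\|^{-2q}\le e^{Ct}$, by \eqref{crude} and \eqref{minor}. By the Cauchy--Schwarz inequality, the contribution of this complement to $\E\|u(t)\|^{-q}$ decays faster than any exponential.

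\emph{Step 4: integration over the noise on $[J,J+2]$.} Let $\PP'$ and $\E'$ denote conditioning on $r$ and on the increments of $B$ outside $[J,J+2]$. These data determine $\mathcal G_1$, as well as
\[
f=u(J)/\|u(J)\|,\qquad F=\Phi(0,J)F_0,\qquad S=\Phi(J+2,t).
\]
We work on $\mathcal G_1$, where $\kappa(F)\ge e^{-2\delta t}$. Write $M_l=M_l(J+2,t)$ and $\Xi=\|S\Phi(J,J+2)f\|$, so that $\|u(t)\|=\Xi\,\|u(J)\|$.

On $\mathcal G_2$, \eqref{har} and Lemma \ref{cons} give
\[
\|\wedge^{m+1}\Phi(J,t)\,\omega_F\|\ge e^{-\delta t}\kappa(F)M_{m+1},\qquad\|\wedge^m\Phi(J,t)\|\le e^{5\delta t}M_m.
\]
Hence, by Lemma \ref{cons}(2),
\begin{equation}\label{floor}
\Xi\ge\epsilon_0:=e^{-8\delta t}M_{m+1}/M_m\qquad\text{on }\mathcal G_2.
\end{equation}

Suppose that $J<n$, and let $1\le l\le m$. The space $W=S^*\mathrm{span}(e_1,\dots,e_l)$ is positive, and $\kappa(W)\ge e^{-2R(J+2,J+3)}\ge e^{-2\delta t}$. If $\|Sy\|\le\epsilon$, then $|\langle y,S^*e_b\rangle|\le\epsilon$ for all $b\le l$. The projection of $y$ onto $W$ then lies in a parallelepiped of volume
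\[
(2\epsilon)^l/\|\wedge^lS^*\Psi_l\|\le(2\epsilon)^l/M_l.
\]
Since $\tau_J\ge e^{-\delta t}$, Theorem \ref{upper} yields
\begin{equation}\label{ball}
\PP'(\Xi\le\epsilon)\le e^{C\delta t}\epsilon^l/M_l,\qquad\epsilon>0,\quad0\le l\le m,
\end{equation}
the case $l=0$ being trivial. We insert these bounds into
\[
\E'[\Xi^{-q};\mathcal G_2]=q\int_0^\infty\epsilon^{-q-1}\PP'(\Xi\le\epsilon,\ \mathcal G_2)\,d\epsilon.
\]
If $k<m$, then $k<q<k+1$. In this case use \eqref{ball} with $l=k+1$ for $\epsilon<M_{k+1}/M_k$, and with $l=k$ for larger $\epsilon$. If $k=m$, then $q>m$. In this case use \eqref{floor} for $\epsilon<\epsilon_0$, and \eqref{ball} with $l=m$ for larger $\epsilon$. Both cases give
\begin{equation}\label{cond}
\E'[\Xi^{-q};\mathcal G_2]\le e^{C\delta t}M_k^{q-k-1}M_{k+1}^{k-q}=e^{C\delta t}Y_k(J+2,t).
\end{equation}

If $J=n$, we use \eqref{floor} alone. In that case $t-J-2\le3$, so $\E_r(M_m/M_{m+1})^q\le C$ by \eqref{minor}.

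\emph{Step 5: summation over $J$.} On $\{J=j\}$, the time $\sigma_j$ spent in $\St_1$ before time $j$ is at most $te^{-\delta t}\le1$. Combine \eqref{quiet} and Step 4 with independence under $\PP_r$, the Markov property and Theorem \ref{press}(1). For $0\le j\le n$ this gives
\begin{equation}\label{sum}
\begin{split}
&\E\big[\|u(t)\|^{-q};\ \mathcal G_1\cap\mathcal G_2,\ J=j\big]\\
&\qquad\le e^{C\delta t}e^{q\lambda_{n_0}j+\Lambda_k(q)(t-j)}\,\E\Big[\exp\int_0^j(g1_{\St_0})(r(s))ds;\ \sigma_j\le1\Big].
\end{split}
\end{equation}
If $\St_0$ is empty, only $j=0$ occurs. Otherwise consider the vector
\[
\varphi=(\Theta_0+\delta-\Gamma_0)^{-1}\mathbf 1=\int_0^\infty e^{-(\Theta_0+\delta)s}e^{s\Gamma_0}\mathbf 1\,ds
\]
on $\St_0$. It is positive and satisfies $\Gamma_0\varphi=(\Theta_0+\delta)\varphi-\mathbf 1$. Extend it to $\St_1$ by a sufficiently small positive constant, and then choose $L'$ large. We obtain
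\[
\big(\Gamma+\mathrm{diag}(g1_{\St_0}-L'1_{\St_1})\big)\varphi\le(\Theta_0+\delta)\varphi\qquad\text{on }\St.
\]
Since $1_{\{\sigma_j\le1\}}\le e^{L'(1-\sigma_j)}$, the Feynman--Kac formula for $r$ bounds the last expectation in \eqref{sum} by $C_\delta e^{(\Theta_0+\delta)j}$. Sum over $j$, let $t\to\infty$, and then let $\delta\to0$. This proves (1).

Under the condition in (2), the second entry of the maximum in \eqref{formula} is at most $\Lambda_0(q)$, by \eqref{dom}. For $1\le k\le m$, \eqref{gap} and convexity give
\[
\Lambda_k'(k+)\ge\Lambda_{k-1}'(k+)+c>\Lambda_{k-1}'(k-).
\]
Hence $q\mapsto\Lambda_{k(q)}(q)$ has a corner at $k$, which proves (2). Assertion (3) follows from (2) and Theorem \ref{press}(2).
\end{proof}

The functions $\Lambda_k$ are defined as limits. Near the equations of \cite{bmy12} they can be computed up to a small error. Consider the coefficients
\begin{equation}\label{eps}
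\alpha^\varepsilon(i,x)=\alpha_i+\varepsilon a(i,x),\qquad\beta^\varepsilon(i,x)=\beta_i+\varepsilon b(i,x),\qquad0\le\varepsilon\le1,
\end{equation}
where $a$ and $b$ vanish for $i\in\St_0$, and write $\gamma_p^\varepsilon$ for the exponents. Define $g$ on all of $\St$ by \eqref{g}, and let $\Theta(q)$ be the largest real eigenvalue of $\Gamma+\mathrm{diag}(g)$. By \cite{dv75}, $\Theta(-p)$ is the supremum in \eqref{bmy}, so that
\[
\gamma^0_{-q}(u^0)=q\lambda_{n_0}+\Theta(q).
\]
Every equation of \cite{bmy12} on $(0,\pi)$ has perturbations \eqref{eps} which satisfy (H) for all $\varepsilon>0$. It is enough to add, in a single state, $2m+3$ new Brownian motions with coefficients $\varepsilon\cos lx$, $0\le l\le2m+2$.

\begin{theorem}\label{pert}
Suppose that the coefficients \eqref{eps} satisfy (H), with the same sets $\St_0$ and $\St_1$, for $0<\varepsilon\le1$. The following hold as $\varepsilon\downarrow0$, locally uniformly in the order of the moment.
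\begin{enumerate}
\item[(1)] With $k=k(q)$,
\[
\gamma^\varepsilon_{-q}(u^0)=\max\big\{\lambda_1+\dots+\lambda_k+(q-k)\lambda_{k+1}+\Theta(q),\ q\lambda_{n_0}+\Theta_0(q)\big\}+O(\varepsilon).
\]
\item[(2)] If $n_0=1$, then
\[
\gamma^\varepsilon_p(u^0)=\gamma_p^0(u^0)+\sum_{l=1}^m(2l+1)(-p-l)^++O(\varepsilon).
\]
In particular, if $n_0=1$ and $u^0$ changes sign, then $\gamma^\varepsilon_p(u^0)\to\gamma^0_p(u^0)$ if and only if $p\ge-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let
\[
\mathcal E_0(t)=\exp\Big\{\int_0^t\big(\alpha_{r(s)}-\tfrac12|\beta_{r(s)}|^2\big)ds+\int_0^t\beta_{r(s)}\cdot dB(s)\Big\}.
\]
By \eqref{fk}, $M_l(0,t)=\mathcal E_0(t)^le^{-(\lambda_1+\dots+\lambda_l)t}Z_l$, where $Z_l=\mathbf Ee^{\mathcal H'}$. Given $r$ and $X$, the variable $\mathcal H'$ is Gaussian with mean $O(\varepsilon t)$ and variance $O(\varepsilon^2t)$. Thus
\[
Y_k(0,t)=e^{(\lambda_1+\dots+\lambda_k+(q-k)\lambda_{k+1})t}\,\mathcal E_0(t)^{-q}\,Z,\qquad Z:=Z_k^{q-k-1}Z_{k+1}^{k-q}.
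\]
Let $\hat\PP_r$ have density $\mathcal E_0(t)^{-q}\exp\{-\int_0^tg(r(s))ds\}$ with respect to $\PP_r$. By Girsanov's theorem, $B$ acquires the bounded drift $-q\beta_{r(s)}$. The bounds on the mean and variance of $\mathcal H'$ therefore remain valid.

Jensen's inequality gives $\hat\E_rZ_l^\theta\le e^{C\varepsilon t}$ for every real $\theta$. By the Cauchy--Schwarz inequality, $\hat\E_rZ^{\pm1}\le e^{C\varepsilon t}$, and hence
\[
e^{-C\varepsilon t}\le\hat\E_rZ\le e^{C\varepsilon t}.
\]
Since $\E\exp\int_0^tg(r(s))ds\asymp e^{\Theta(q)t}$, we conclude that
\[
\Lambda_k(q)=\lambda_1+\dots+\lambda_k+(q-k)\lambda_{k+1}+\Theta(q)+O(\varepsilon).
\]
Assertion (1) now follows from Theorem \ref{main}(1). For (2), use Theorem \ref{main}(2) and the identity
\[
\lambda_1+\dots+\lambda_k+(q-k)\lambda_{k+1}=q\lambda_1+\sum_{l=1}^m(\lambda_{l+1}-\lambda_l)(q-l)^+,\qquad k=k(q).\qedhere
\]
\end{proof}

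Our first example shows that the number of sign changes can decide whether a negative moment decays or grows.

\begin{example}
Take a single state and consider
\[
du=(Au+6u)\,dt+\varepsilon\sum_{l=0}^8\cos(lx)\,u\,dB_l(t),\qquad u^0(x)=\sin x+2\sin((m+1)x),
\]
where $0\le m\le3$. This datum has $n_0=1$. It alternates in sign at the $m+1$ extrema of $\sin((m+1)x)$, and $u^0/\sin x$ is a polynomial of degree $m$ in $\cos x$. Hence it has exactly $m$ sign changes.

For $\varepsilon=0$, all four data give $\gamma_{-q}=-5q$. By Theorem \ref{pert}, the limit of $\gamma^\varepsilon_{-q}(u^0)$ as $\varepsilon\downarrow0$ is piecewise linear in $q$. It has corners at $1,\dots,m$, and its slopes are the first $m+1$ of the numbers $-5,-2,3,10$. For $m=0$ and $m=1$ it is negative for all $q>0$. It changes sign at
\[
q=\frac{13}3\quad\text{if }m=2,\qquad\qquad q=\frac{17}5\quad\text{if }m=3.
\]
Thus, for all small $\varepsilon>0$, $\E\|u(t)\|^{-4}$ tends to zero exponentially when $m\le2$, and to infinity exponentially when $m=3$. The number $17/5$ is the Kaplan--Yorke dimension \cite{ky79} of the unperturbed spectrum $5,2,-3,-10,\dots$.
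\end{example}

In the second example, the switching rate decides which entry of \eqref{formula} is the larger.

\begin{example}
We use the coefficients of \cite[Example 4.1]{bmy12}: $\St=\{1,2\}$, $\alpha_1=2$, $\alpha_2=1$, one Brownian motion with coefficient $1$ in both states, $\gamma_{12}=4$ and $\gamma_{21}=\nu>0$. In state $1$ only, add five new Brownian motions with coefficients $\varepsilon\cos lx$, $0\le l\le4$. Let $u^0(x)=\sin2x$. Then $n_0=2$, $m=1$ and $\St_0=\{2\}$.

We have $\Theta_0(q)=\frac12q(q-1)-\nu$ and $\Theta(q)=\Theta_0(q)+y$, where $y$ is the positive root of
\[
y(y+4+q-\nu)=4\nu.
\]
For $q\ge1$, Theorem \ref{pert} gives
\[
\lim_{\varepsilon\downarrow0}\gamma^\varepsilon_{-q}(u^0)=4q+\frac{q(q-1)}2-\nu+(y-3)^+.
\]
The unperturbed exponent has $y$ in place of $(y-3)^+$. Moreover, $y<3$ exactly when $\nu<3+3q/7$. Below this rate, for small $\varepsilon$, the exponent comes from the paths which remain in the flat state. Above it, the exponent is $\Lambda_1(q)$, which comes from the cancellation of one mode by the noise.
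\end{example}

\begin{remark}
The proofs use the ordering of the interval, through the positivity of the exterior powers, so they do not apply in higher dimensions. They also do not cover data with infinitely many sign changes, or states which are neither flat nor active.
\end{remark}

\begin{thebibliography}{99}

\bibitem{a84} L. Arnold, A formula connecting sample and moment stability of linear stochastic systems, \emph{SIAM J. Appl. Math.} 44 (1984), 793--802.

\bibitem{ak87} L. Arnold and W. Kliemann, Large deviations of linear stochastic differential equations, in: \emph{Stochastic Differential Systems}, Lecture Notes in Control and Inform. Sci. 96, Springer, 1987.

\bibitem{aop86} L. Arnold, E. Oeljeklaus and E. Pardoux, Almost sure and moment stability for linear It\^o equations, in: \emph{Lyapunov Exponents}, Lecture Notes in Math. 1186, Springer, 1986.

\bibitem{bmy12} J. Bao, X. Mao and C. Yuan, Lyapunov exponents of hybrid stochastic heat equations, arXiv:1111.1229.

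\bibitem{cfk17} P. Cannarsa, G. Floridia and A. Y. Khapalov, Multiplicative controllability for semilinear reaction--diffusion equations with finitely many changes of sign, \emph{J. Math. Pures Appl.} 108 (2017), 425--458.

\bibitem{clm95} S.-N. Chow, K. Lu and J. Mallet-Paret, Floquet bundles for scalar parabolic equations, \emph{Arch. Rational Mech. Anal.} 129 (1995), 245--304.

\bibitem{dz92} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.

\bibitem{ds84} E. B. Davies and B. Simon, Ultracontractivity and the heat kernel for Schr\"odinger operators and Dirichlet Laplacians, \emph{J. Funct. Anal.} 59 (1984), 335--395.

\bibitem{dv75} M. D. Donsker and S. R. S. Varadhan, On a variational formula for the principal eigenvalue for operators with maximum principle, \emph{Proc. Nat. Acad. Sci. USA} 72 (1975), 780--783.

\bibitem{f88} K. J. Falconer, The Hausdorff dimension of self-affine fractals, \emph{Math. Proc. Cambridge Philos. Soc.} 103 (1988), 339--350.

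\bibitem{gk02} F. R. Gantmacher and M. G. Krein, \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}, AMS Chelsea, 2002.

\bibitem{hr23} M. Hairer and T. Rosati, Spectral gap for projective processes of linear SPDEs, arXiv:2307.07472.

\bibitem{ky79} J. L. Kaplan and J. A. Yorke, Chaotic behavior of multidimensional difference equations, in: Lecture Notes in Math. 730, Springer, 1979, 204--227.

\bibitem{km59} S. Karlin and J. McGregor, Coincidence probabilities, \emph{Pacific J. Math.} 9 (1959), 1141--1164.

\bibitem{k99} A. A. Kwieci\'nska, Stabilization of partial differential equations by noise, \emph{Stochastic Process. Appl.} 79 (1999), 179--184.

\bibitem{n06} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{o88} D. Ocone, Stochastic calculus of variations for stochastic partial differential equations, \emph{J. Funct. Anal.} 79 (1988), 288--331.

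\bibitem{ps21} A. Prodhomme and \'E. Strickler, Large population asymptotics for a multitype stochastic SIS epidemic model in randomly switched environment, arXiv:2107.05333.

\bibitem{sm20} L. A. B. San Martin, Semigroups and moment Lyapunov exponents, \emph{J. Lie Theory} 30 (2020), 587--616.

\bibitem{x08} B. Xie, The moment and almost surely exponential stability of stochastic heat equations, \emph{Proc. Amer. Math. Soc.} 136 (2008), 3627--3634.

\end{thebibliography}

\end{document}
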